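# No need to visit every vertex: A local PTAS for $k$-Correlation Clustering in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon and Karnin showed that $k$-Correlation Clustering ($k$-CC) has a polynomial time approximation scheme (PTAS) that reads only $O(n\log n)$ vertex pairs for fixed $k$ and $\varepsilon$. Their scheme runs in time $n^{O(\varepsilon^{-14}k^{36}\log k)}$, and it examines every vertex before it reports the cluster of any.

We remove both limitations. A $(1+\varepsilon)$-approximate clustering can be written down in time $\tilde O(\varepsilon^{-2}k^3n)+2^{O(\varepsilon^{-2}k^2\log k)}$, with fewer queries than before. It can also be accessed locally. For fixed $k$ and $\varepsilon$, after preprocessing in time $\tilde O(\min\{n,n^2/\mathrm{OPT}\})$, the cluster of any vertex is found in time $O(\log n)$. The optimal cost can therefore be estimated within a factor $1\pm\varepsilon$ in time $\tilde O(n^2/\mathrm{OPT})$. We prove lower bounds that match the last two results up to polylogarithmic factors.

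The proof has two parts. The first uses a rough clustering to fix the optimal cluster of all but $O(k\sqrt{\mathrm{OPT}})$ vertices. The second shows that the cost of labeling the remaining vertices is determined by a few moments, and learns a local rule that attains the moments of an optimal solution.

## 1 Introduction

In $k$-CC we are given a graph $G$ on $n$ vertices and must split the vertices into at most $k$ clusters. We pay one unit for each edge between clusters and for each non-edge inside a cluster. The graph is accessed by querying pairs. Ailon and Karnin [1] asked for an algorithm with three properties:

- **(R1)** Its running time is polynomial.
- **(R2)** Its cost is at most $1+\varepsilon$ times the optimum.
- **(R3)** It makes $o(n^2)$ queries.

They achieved all three. We keep (R2) and (R3), and add two stronger demands:

- **(R4)** The running time is nearly linear in $n$, apart from an additive term that depends only on $k$ and $\varepsilon$.
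- **(R5)** The cluster of one vertex can be computed on its own, after a preprocessing phase that may ignore most vertices.

The difficulty in (R5) is that (R2) is a relative guarantee. If $\mathrm{OPT}=n^{3/2}$, a negligible fraction of the pairs determines the cost. Our preprocessing then sees only $\tilde O(\sqrt n)$ vertices, and the labels it induces are still within a factor $1+\varepsilon$ of optimal.

### 1.1 Previous Work and Our Contribution

Correlation clustering was introduced by Bansal, Blum and Chawla [6]. Giotis and Guruswami [13] gave the first PTAS for fixed $k$. Karpinski and Schudy [16] reduced the running time to $n^2\,2^{O(k^6/\varepsilon^2)}$, using the whole input. The scheme of [1] makes $O(\varepsilon^{-14}k^{36}n\log n)$ queries and takes time $n^{O(\varepsilon^{-14}k^{36}\log k)}$. Ailon, Begleiter and Ezra [2] use $n\cdot\mathrm{poly}(k/\varepsilon,\log n)$ queries with smaller powers of $k$ and $1/\varepsilon$, but rely on exact empirical risk minimization. Our Theorem 1 improves both bounds of [1], and it improves the time of [16] both in its dependence on $n$ and in its exponent.

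The earlier local and sublinear-time algorithms that we know have weaker guarantees. Bonchi, García-Soriano and Kutzkov [8] compute local clusterings of cost $\mathrm{OPT}+\eta n^2$, with preprocessing time $2^{\mathrm{poly}(1/\eta)}$ and time $\mathrm{poly}(1/\eta)$ per vertex. To get (R2) this way one needs $\eta=\varepsilon\,\mathrm{OPT}/n^2$, which makes the preprocessing exponential in $n^2/\mathrm{OPT}$. Ours is nearly linear in this quantity. Yaroslavtsev's fast schemes [21] also have additive error.

For an unrestricted number of clusters, $q$ queries give cost $3\,\mathrm{OPT}+O(n^3/q)$ [9, 12], and adjacency lists give a constant factor in sublinear time [5]. Goldreich and Ron [15] test whether a graph is a union of cliques or $\eta$-far from one with $\tilde O(1/\eta)$ queries. For a fixed number of cliques, our Corollary 1 estimates the distance itself within a factor $1\pm\varepsilon$ at essentially this cost. A scheme with nearly linear running time was recently found for the related metric min-sum problem [17].

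We borrow several ideas. The rough clustering comes from the Pivot algorithm [3]. The observation that its clusters can be merged into $k$ groups at small cost appears in [10]. Separating clear vertices from costly ones goes back to [13, 16, 1]. Guessing the labels of a sample is the method of [4, 14], and its combination with a separate verification sample is used in [14, 1]. Our moment lemma is a form of weak regularity [11]. The rule that attains the moments is Blackwell's approachability strategy [7], and is related to the greedy algorithm of [19]. Our notion of locality follows [20, 8].

## 2 Notations

Let $V=[n]$, and let $A$ be the adjacency matrix of $G$. We assume $2\le k\le n$ and, without loss of generality, $n^{-2}\le\varepsilon\le1$. A $k$-clustering is a labeling $x:V\to[k]$, with clusters $x_j=x^{-1}(j)$. A partition *joins* a pair if both vertices lie in one part. Let $d(x,y)$ be the number of pairs joined by exactly one of $x$ and $y$. Let $\mathrm{cost}(x)$ be the number of pairs on which $x$ disagrees with $G$, so that $d(x,y)\le\mathrm{cost}(x)+\mathrm{cost}(y)$.

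We fix an optimal $k$-clustering $C^*$, of cost $\mathrm{OPT}$. In complexity bounds, $n^2/\mathrm{OPT}$ means $n^2/\max\{1,\mathrm{OPT}\}$.

A *local clustering* is given by stored data and a deterministic procedure. On input $v$, the procedure reads the data, queries $G$ and returns $x(v)$. It keeps no state between calls.

Arithmetic has unit cost. The notation $\tilde O$ hides powers of $\log n$, and all other hidden constants are absolute. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for a constant $c$ of our choice. We write
$$\mathcal T=2^{O(\varepsilon^{-2}k^2\log k)}.$$
Since $ab\le a^2+b^2$, a running time of $\mathcal T\cdot\mathrm{polylog}\,n$ is at most $\mathcal T+\mathrm{polylog}\,n$.

We use two consequences of the Chernoff bound. Consider a subset of unknown size $r$ in a universe of size $N$.

- **(S1)** $O(N\nu^{-1}\log n)$ uniform samples give, w.h.p., an estimate $\hat r$ with $r\le\hat r\le3(r+\nu)$.
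- **(S2)** $O(N^2\gamma^{-2}\log n)$ uniform samples give, w.h.p., an estimate within $\pm\gamma$ of $r$.

## 3 Statement of Results and Method Overview

In the next three statements, the approximation guarantee and the resource bounds hold together with probability at least $1-n^{-3}$. The algorithms are not given $\mathrm{OPT}$.

**Theorem 1.** *A $k$-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be written down using*
$$O(kn\log n+\varepsilon^{-2}k^2n+\varepsilon^{-6}k^9\log^2n)$$
*queries and $\tilde O(\varepsilon^{-2}k^3n)+\mathcal T$ time.*

**Theorem 2.** *A local $k$-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be constructed using*
$$q=\min\{n,\ n^2/\mathrm{OPT}\}\cdot\mathrm{poly}(k/\varepsilon,\log n)$$
*queries and $q+\mathcal T$ time. Each label is then computed with $O(k\log n+\varepsilon^{-2}k^2)$ queries, in time $O(k\log n+\varepsilon^{-2}k^3)$.*

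**Corollary 1.** *$\mathrm{OPT}$ can be estimated within a factor $1\pm\varepsilon$ using $q'=(n^2/\mathrm{OPT})\cdot\mathrm{poly}(k/\varepsilon,\log n)$ queries and $q'+\mathcal T$ time.*

The dependence on $n$ and $\mathrm{OPT}$ is optimal up to polylogarithmic factors, whatever the approximation ratio.

**Theorem 3.** *Let $n$ be large and let $1\le t\le n^2/100$ be an integer. Consider algorithms that succeed with probability at least $3/4$ on every input.*

1. *An algorithm that decides whether $\mathrm{OPT}=0$ makes $\Omega(n^2/t)$ expected queries on some graph with $\mathrm{OPT}=t$.*
2. *Let $k\ge3$. Suppose an algorithm constructs a local clustering with a finite approximation ratio and at most $n/1000$ queries per label. Then its preprocessing makes $\Omega(\min\{n,n^2/t\})$ expected queries on some graph with $\mathrm{OPT}=t$.*

The algorithms of [13, 1] treat high cost and low cost instances separately, and recurse on small clusters. We instead compute one reference clustering $P$ and improve it in a single step.

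**Proposition 1.** *Suppose we are given a $k$-clustering $P$ and a number $\Lambda=O(n^2)$ with $\Lambda\ge\max\{1,\mathrm{cost}(P)\}$. Then w.h.p. we can construct a local clustering of cost $\mathrm{OPT}+O(\varepsilon\Lambda)$, with the per-label bounds of Theorem 2, using the following resources.*

- (a) *If $P$ is written down: $O(kn\log n+\varepsilon^{-6}k^9\log^2n)$ queries and $\tilde O(kn)+\mathcal T$ time.*
- (b) *If $P$ is local, with $O(k\log n)$ queries and time per label: $(n^2/\Lambda)\cdot\mathrm{poly}(k/\varepsilon,\log n)$ queries, and that much time plus $\mathcal T$.*

Section 4.1 constructs $P$. Section 4.2 gives a local test that certifies the optimal label of all but $O(k\sqrt\Lambda)$ vertices. Section 5 labels the remaining vertices and proves Proposition 1. Section 6 deduces the upper bounds. Theorem 3 is proved in Appendix C.

## 4 Query Efficient Localization of the Optimum

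### 4.1 A reference clustering

We start with a fact about arbitrary partitions, proved in Appendix A.

**Lemma 1.** *Let $\mathcal R$ be a partition of $V$ with part sizes $r_a$, and let $d=d(\mathcal R,C^*)$.*

1. *The parts can be merged into at most $k$ groups so that at most $d$ new pairs are joined.*
2. *The parts other than the $k$ largest satisfy $\sum r_a^2\le d$ and $\sum r_a\le\sqrt{2kd}$.*

**Lemma 2.** *Each of the following constructions succeeds with probability at least $1/2$.*

- (a) *With $O(kn)$ queries we can write down a $k$-clustering of cost $O(\mathrm{OPT})$.*
- (b) *For $n\le\lambda\le n^2$, with $(n^2/\lambda)\,\mathrm{poly}(k,\log n)$ queries we can construct a local $k$-clustering of cost $O(\mathrm{OPT}+\lambda)$, with $O(k\log n)$ queries and time per label.*

*The running time is proportional to the query bound, plus $2^{O(k\log k)}$.*

*Proof.* In case (a), put $\lambda=0$.

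*Step 1: a truncated run of Pivot.* Starting from $W_0=V$, Pivot picks a uniform vertex of $W_t$ and removes it, with its neighbors in $W_t$, as a new part. This leaves $W_{t+1}$. The expected cost of the complete run is at most $3\,\mathrm{OPT}$ [3].

Call a nonempty set $W$ *dense* if closed neighborhoods in $G[W]$ have average size at least $|W|/(2k)$. The clustering $C^*$ joins at least $|W|^2/k$ ordered pairs of $W$, counting the diagonal. If $W$ is not dense, fewer than half that many ordered pairs are edges or diagonal pairs. Hence a set that is not dense satisfies
$$|W|^2\le4k\,\mathrm{OPT}\quad\text{and}\quad|E(G[W])|\le\mathrm{OPT},\tag{1}$$
and so do its subsets.

Let $\tau$ be the first $t$ for which $W_t$ is not dense. Each round before $\tau$ removes at least $|W_t|/(2k)$ vertices in expectation. Therefore
$$\mathbb E\sum_{t<\tau}|W_t|\le2kn,\qquad\Pr[\tau>t]\le n\Big(1-\frac1{2k}\Big)^t.$$

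In case (a), stop before $\sum_t|W_t|$ would exceed $40kn$. In case (b), run at most $t_0=\lceil2k\ln(20n)\rceil$ rounds. Find each pivot by testing random vertices against the earlier pivots, and stop early if $\lceil(n/\sqrt\lambda)\ln(20t_0)\rceil$ consecutive attempts fail. The part of any vertex can then be found with at most $t_0$ queries.

With probability at least $9/10$, the final set $W$ satisfies (1) or has at most $\sqrt\lambda$ vertices. With probability at least $19/20$, the complete run that extends ours costs at most $60\,\mathrm{OPT}$. Assume both events. Then the pivot parts, together with the singletons of $W$, form a partition $\mathcal R$ of cost $O(\mathrm{OPT}+\lambda)$.

*Step 2: reduction to $2k$ parts.* Estimate the sizes of the pivot parts by (S1), with $\nu=\lambda/(nt_0)$. In case (a), use exact sizes. Keep the $k$ parts with the largest estimates, and let $Y$ consist of all other vertices.

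This choice minimizes both the sum of the discarded estimates and the sum of their squares. Also $t_0\nu\le\sqrt\lambda$. By Lemma 1(2), the discarded parts therefore contain $O(\mathrm{OPT}+\lambda)$ pairs, and $|Y|^2=O(k(\mathrm{OPT}+\lambda))$.

Split $Y$ into at most $k$ parts using a hash function with collision probability at most $2/k$. This joins at most $|Y|^2/k$ pairs in expectation. With probability at least $19/20$, we obtain a partition into at most $2k$ parts, of cost $O(\mathrm{OPT}+\lambda)$.

*Step 3: merging.* Estimate the sizes of these parts as before. Among the at most $k^{2k}$ ways to merge them into $k$ groups, take the one that minimizes $\sum\hat r_a\hat r_b$ over merged pairs of parts. By Lemma 1(1), this sum is
$$O\big(\mathrm{OPT}+\lambda+k\nu n+(k\nu)^2\big)=O(\mathrm{OPT}+\lambda).$$
It bounds the number of newly joined pairs from above. ∎

### 4.2 Settled vertices

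Fix $P$ and $\Lambda$ as in Proposition 1, and put $\theta=8\sqrt\Lambda$. Since $\mathrm{OPT}\le\mathrm{cost}(P)$, we have $d(P,C^*)\le2\Lambda$. The next lemma is proved in Appendix B.

**Lemma 3.** *The clusters of $C^*$ can be numbered so that $|P_j\triangle C^*_j|\le\theta$ for every $j$.*

We use this numbering from now on. Let $e(v,j)$ be the number of $u\in P_j\setminus\{v\}$ such that $P$ disagrees with $G$ on $uv$. Put $e(v)=\sum_je(v,j)$, so that $\sum_ve(v)\le2\Lambda$.

Obtain estimates $p_j$ with $|p_j-|P_j||\le\theta$. For each $j$ with $p_j\ge4\theta$, store $O(\log n)$ uniform members of $P_j$. Call $v$ *noisy at $j$* if $P$ disagrees with $G$ on more than $3/16$ of the pairs between $v$ and these members. W.h.p., for all $v$ and all such $j$,
$$v\text{ noisy at }j\ \Rightarrow\ e(v,j)\ge|P_j|/8,\qquad v\text{ not noisy at }j\ \Rightarrow\ e(v,j)\le|P_j|/4.$$
We assume that these implications hold.

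**Definition 1.** The *radius* $\rho(v)$ is the maximum of $4\theta$ and all $p_j$ such that $v$ is noisy at $j$. The vertex $v$ is *settled* if $p_{P(v)}>24\rho(v)$. Its *list* is
$$L(v)=\begin{cases}\{P(v)\}&\text{if }v\text{ is settled},\\ \{j:p_j\le24\rho(v)\}&\text{otherwise}.\end{cases}$$
A labeling $x$ is *admissible* if $x(v)\in L(v)$ for all $v$.

Note that $P$ is admissible. To *classify* $v$ is to compute $P(v)$, $\rho(v)$ and $L(v)$. This takes $O(k\log n)$ queries and time.

**Lemma 4.** *$C^*$ is admissible. The radii of the unsettled vertices sum to $O(k\Lambda)$, and there are $O(k\sqrt\Lambda)$ such vertices.*

*Proof.* Fix $v$, write $\rho=\rho(v)$, and let
$$w(j)=\sum_{u\in C^*_j\setminus\{v\}}(1-2A_{uv}).$$
Moving $v$ cannot improve $C^*$, so $C^*(v)$ minimizes $w$.

If $p_j\le\rho$, then $|w(j)|\le p_j+2\theta\le3\rho/2$. If $p_j>\rho$, then $p_j>4\theta\ge32$ and $v$ is not noisy at $j$. In that case Lemma 3 gives
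$$\begin{aligned}w(j)&\ge|P_j|/2-\theta\ge p_j/8&&\text{for }j\ne P(v),\\ w(j)&\le1-|P_j|/2+\theta\le-p_j/16&&\text{for }j=P(v).\end{aligned}$$

If $v$ is settled, then $w(P(v))<-3\rho/2\le w(j)$ for every $j\neq P(v)$. So $C^*(v)=P(v)$. If $v$ is unsettled, then $w(P(v))\le3\rho/2$, whereas $w(j)>3\rho$ for $j\notin L(v)$. So $C^*$ is admissible.

An unsettled vertex of radius $4\theta$ lies in a cluster of size at most $97\theta$. Such vertices contribute $O(k\theta^2)$ to the sum of radii. A vertex of larger radius is noisy at some $j$ with $\rho(v)=p_j\le\frac43|P_j|\le11e(v)$. These contribute $O(\Lambda)$. The bound on the number of unsettled vertices follows because every radius is at least $4\theta$. ∎

Let $U$ consist of the unsettled vertices and the first $\min\{n,\lceil k\sqrt\Lambda\rceil\}$ vertices of $V$. The padding makes $U$ easy to sample. Put $m=|U|$ and $M=\min\{n,c_1k\sqrt\Lambda\}$, where the constant $c_1$ is large enough that $m\le M$. Then $M=O(m)$. Let $K_j=P_j\setminus U$.

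Let $Q$ consist of all pairs inside $U$, and all pairs $uv$ with $v$ unsettled and $u\in K_j$ for some $j\in L(v)$. Membership of a pair in $Q$ is decided by classifying its endpoints. For such $v$ and $j$ we have $|K_j|\le25\rho(v)$. Lemma 4 thus gives
$$|Q|=O(k^2\Lambda),\ \text{ and every admissible labeling agrees with }P\text{ on all pairs outside }Q.\tag{2}$$

## 5 A Local PTAS for the Unsettled Vertices

For admissible $x$, the cost of $x$ equals a constant plus
$$F(x)=\sum_{v\in U}h_v(x(v))+\sum_{\{u,v\}\subseteq U}(1-2A_{uv})\,\mathbf 1_{x(u)=x(v)},\qquad h_v(j)=\sum_{u\in K_j}(1-2A_{uv}).$$
We describe a random trial that produces $\mathcal T$ local clusterings. With constant probability, one of them minimizes $F$ up to $O(\varepsilon\Lambda)$.

### 5.1 An additive approximation of vertex costs

Put $\gamma=\varepsilon\sqrt\Lambda/k$ and $s_1=\lceil k/\varepsilon^2\rceil$. Obtain estimates $\kappa_j$ within $\pm\gamma$ of $|K_j|$, and assume they are correct.

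If $\kappa_j\le2\gamma$, put $\hat h_v(j)=0$. Otherwise store $s_1$ independent uniform members of $K_j$, and let $\hat h_v(j)$ be $\kappa_j$ times the average of $1-2A_{uv}$ over these members $u$. A settled vertex has only one label, so its term in $F$ is constant, and we take $h_v=\hat h_v=0$ for it.

**Lemma 5.** $\ \mathbb E\sum_{v\in U}\max_{j\in L(v)}|\hat h_v(j)-h_v(j)|=O(\varepsilon\Lambda)$.

*Proof.* Let $v$ be unsettled and $j\in L(v)$. As $u$ ranges over $K_j$, the quantity $1-2A_{uv}$ takes a fixed value except at $e(v,j)$ or fewer vertices. The error is therefore at most $3\gamma$ plus the absolute value of a centered variable with variance at most
$$4|K_j|\,e(v,j)/s_1\le100\rho(v)e(v,j)/s_1.$$
The expected maximum over $j$ is then at most $3\gamma+10\sqrt{\rho(v)e(v)/s_1}$. By Cauchy–Schwarz and Lemma 4, the sum over $v$ is $O(m\gamma+\Lambda\sqrt{k/s_1})=O(\varepsilon\Lambda)$. ∎

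Shift each $\hat h_v$ so that its minimum on $L(v)$ is zero, and put $L'(v)=\{j\in L(v):\hat h_v(j)\le M\}$. Let $\hat F$ be $F$ with $\hat h$ in place of $h$, and let $y$ be an admissible minimizer of $\hat F$. Relabeling one vertex changes the pair sum by less than $m$. Hence $y(v)\in L'(v)$ for all $v\in U$.

### 5.2 A few moments determine the cost

For $u,v\in U$, let $J_{uv}=\mathbf 1_{P(u)=P(v)}$. Define the symmetric matrix $D$ by $D_{uv}=A_{uv}-J_{uv}$ for $u\ne v$, and $D_{vv}=0$. Then $\|D\|_F^2\le2\Lambda$.

A *fractional labeling* $X$ assigns to each $v\in U$ a probability vector $X_v\in\mathbb R^k$ supported on $L'(v)$. Put
$$\Phi(X)=\sum_{v\in U}\langle\hat h_v,X_v\rangle+\sum_{u,v\in U}\Big(\frac12-J_{uv}-D_{uv}\Big)\langle X_u,X_v\rangle.$$
For integral labelings, $\Phi=\hat F-m/2$. If labels $x(v)$ are drawn from the distributions $X_v$ pairwise independently, only the diagonal terms change in expectation. Their coefficient is $-1/2$, so
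$$\mathbb E\,\Phi(x)\le\Phi(X).\tag{3}$$

Put $s=\lceil k/\varepsilon\rceil^2$, and draw $u_1,\dots,u_s$ independently and uniformly from $U$. Write $\mathbf e_j$ for the unit vectors of $\mathbb R^k$.

**Definition 2.** For $v\in U$ and $j\in L'(v)$, the *feature vector* has four blocks:
$$\psi(v,j)=\Big(\ \hat h_v(j)/M,\quad\mathbf e_j,\quad\mathbf e_{P(v)}\otimes\mathbf e_j,\quad s^{-1/2}(D_{vu_i})_{i\le s}\otimes\mathbf e_j\ \Big).$$
The *moments* of $X$ are $\psi(X)=\frac1m\sum_{v,j}X_{vj}\,\psi(v,j)$. We denote the four blocks by $\psi_1,\dots,\psi_4$.

Each block has Euclidean norm at most 1. All feature vectors of $v$ are computed with $O(\varepsilon^{-2}k^2)$ queries once $v$ is classified.

**Lemma 6.** *There is a random variable $\Delta\ge0$, determined by $u_1,\dots,u_s$, with $\mathbb E\Delta=O(\varepsilon\Lambda/M^2)$, such that for all fractional labelings $X$ and $X'$,*
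$$|\Phi(X)-\Phi(X')|\le O(M^2)\,\big(\|\psi(X)-\psi(X')\|+\Delta\big).$$

*Proof.* The terms of $\Phi$ that do not involve $D$ sum to
$$mM\psi_1(X)+\tfrac12m^2\|\psi_2(X)\|^2-m^2\|\psi_3(X)\|^2.$$
This is $O(M^2)$-Lipschitz as a function of the moments.

To handle the remaining term, let $D_u$ be row $u$ of $D$. For $w\in[-2,2]^U$ put $g_w(u)=|\langle D_u,w\rangle|/m$, and define
$$\Delta=\sup_w\Big(\frac1m\sum_{u\in U}g_w(u)-\frac1s\sum_{i=1}^sg_w(u_i)\Big).$$
Taking $w=0$ shows that $\Delta\ge0$. Let $\sigma_i$ be independent random signs. Symmetrization bounds $\mathbb E\Delta$ by $\frac2s\,\mathbb E\sup_w\sum_i\sigma_ig_w(u_i)$. The contraction principle [18, Chapter 4] removes the absolute value in $g_w$ at the cost of at most a constant factor. Since $\|w\|\le2\sqrt m$,
$$\mathbb E\Delta=O\Big(\frac1{s\sqrt m}\Big)\,\mathbb E\Big\|\sum_i\sigma_iD_{u_i}\Big\|=O\Big(\frac{\|D\|_F}{m\sqrt s}\Big)=O\Big(\frac{\varepsilon\sqrt\Lambda}{km}\Big)=O\Big(\frac{\varepsilon\Lambda}{M^2}\Big).\tag{4}$$
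The last step uses $M=O(m)$ and $M=O(k\sqrt\Lambda)$.

Now let $\xi$ be uniform in $\{\pm1\}^k$, and put $z_v=\langle X_v,\xi\rangle$ and $z'_v=\langle X'_v,\xi\rangle$. These numbers lie in $[-1,1]$. As $D$ is symmetric,
$$\begin{aligned}\Big|\sum_{u,v}D_{uv}\big(\langle X_u,X_v\rangle-\langle X'_u,X'_v\rangle\big)\Big|&=\big|\mathbb E_\xi\,(z+z')^{\!\top}D\,(z-z')\big|\\&\le2m\,\mathbb E_\xi\sum_ug_{z-z'}(u)\\&\le2m^2\Big(\Delta+\Big(\frac1s\sum_i\mathbb E_\xi\,g_{z-z'}(u_i)^2\Big)^{1/2}\Big).\end{aligned}$$
The square root equals $\|\psi_4(X)-\psi_4(X')\|$. ∎

### 5.3 Attaining the moments by a local rule

By Lemma 6 it suffices to match the moments of $y$. We do not need to recover $y$ itself.

Put $\alpha=\varepsilon/k^2$, so that $\alpha=O(\varepsilon\Lambda/M^2)$. Draw a second uniform sample $u'_1,\dots,u'_s$ from $U$. A *target* is a vector $\mu$ of the following form:

- The $1+k+k^2$ coordinates of its first three blocks are multiples of $\alpha/k$ in $[0,1]$.
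- Its fourth block is $\frac1s\sum_i\psi_4(u'_i,a_i)$ for some $a\in[k]^s$.

There are at most $k^s(1+k/\alpha)^{1+k+k^2}=\mathcal T$ targets.

Let $\mu^*$ be the target obtained by rounding down the first three blocks of $\psi(y)$ and taking $a_i=y(u'_i)$. Then $\|\mu^*\|\le2$. Given $u_1,\dots,u_s$, its fourth block is an average of $s$ independent unbiased estimates of $\psi_4(y)$. Averaged also over $u_1,\dots,u_s$, the mean squared error of this block is at most $\|D\|_F^2/(m^2s)$. As in (4), we obtain
$$\mathbb E\|\mu^*-\psi(y)\|=O(\varepsilon\Lambda/M^2).\tag{5}$$

> **Algorithm 1: one trial**
>
> 1. Draw the samples that define $\hat h$, $\psi$ and the targets.
> 2. Let $T$ be the least power of two with $T\ge\alpha^{-2}$. Draw $v_1,\dots,v_T$ independently and uniformly from $U$. Draw a pairwise independent uniform hash function $H:V\to[T]$.
> 3. For each target $\mu$, put $R_0=0$, and for $t=1,\dots,T$ define
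> $$f_t(v)=\arg\min_{j\in L'(v)}\langle R_{t-1},\psi(v,j)\rangle,\qquad R_t=R_{t-1}+\psi(v_t,f_t(v_t))-\mu.$$
> Break ties by the smallest label. Store the vectors $R_t$; the functions $f_t$ are evaluated only on demand.
> 4. For each target, output the local clustering with $x(v)=f_{H(v)}(v)$ for $v\in U$ and $x(v)=P(v)$ otherwise.

Every output is admissible. To compute $x(v)$ we classify $v$, compute its features, and take at most $k$ inner products with $O(s)$ nonzero terms each. This meets the per-label bounds of Theorem 2.

**Lemma 7.** *With probability at least $1/2$, some output of Algorithm 1 has cost $\mathrm{OPT}+O(\varepsilon\Lambda)$.*

*Proof.* Consider the output $x$ for the target $\mu^*$. Condition on step 1, and put $\delta=\|\mu^*-\psi(y)\|$.

The rule $f_t$ is determined by $v_1,\dots,v_{t-1}$. At every vertex it is at least as good as $y$ in direction $R_{t-1}$. Hence
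$$\langle R_{t-1},\psi(f_t)-\mu^*\rangle\le\langle R_{t-1},\psi(y)-\mu^*\rangle\le\delta\|R_{t-1}\|.$$
Given the past, the increment $R_t-R_{t-1}$ has mean $\psi(f_t)-\mu^*$ and norm at most 4. So $b_t=(\mathbb E\|R_t\|^2)^{1/2}$ satisfies $b_t^2\le(b_{t-1}+\delta)^2+16$. By induction, $b_T\le\delta T+4\sqrt T$.

The vectors $\psi(v_t,f_t(v_t))-\psi(f_t)$ are martingale differences with second moment at most 4. Their sum has expected norm at most $2\sqrt T$. Let $\bar X$ be the fractional labeling that averages $f_1,\dots,f_T$. Then $\mathbb E\|\psi(\bar X)-\mu^*\|\le\delta+6/\sqrt T$, and so
$$\mathbb E\|\psi(\bar X)-\psi(y)\|\le2\delta+6\alpha.$$

The hash function draws the labels of $x$ from $\bar X$ pairwise independently. Remove the conditioning and combine (3), (5) and Lemma 6. This gives $\mathbb E[\hat F(x)-\hat F(y)]=O(\varepsilon\Lambda)$.

Since $C^*$ is admissible, $\hat F(y)\le\hat F(C^*)$. Lemma 5 now gives $\mathbb E[\mathrm{cost}(x)-\mathrm{OPT}]=O(\varepsilon\Lambda)$. The variable in this expectation is nonnegative, so Markov's inequality completes the proof. ∎

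### 5.4 Query efficiency

*Proof of Proposition 1.* Run $O(\log n)$ independent trials. They produce $N=\mathcal T\cdot O(\log n)$ candidates, and w.h.p. one of them has cost $\mathrm{OPT}+O(\varepsilon\Lambda)$.

Put $\ell=\log(Nn)=O(\varepsilon^{-2}k^3\log n)$. Sample each pair of $Q$ independently with probability
$$p=\min\{1,\ \varepsilon^{-2}k^2\ell/\Lambda\},$$
and return the candidate with the fewest disagreements on this sample.

By (2), all candidates have the same cost outside $Q$. If $p=1$ the comparison is exact. Otherwise, Bernstein's inequality and a union bound show that w.h.p. every candidate's cost on $Q$ is estimated within
$$O\big(\sqrt{|Q|\ell/p}+\ell/p\big)=O(\varepsilon\Lambda).$$
This proves the approximation guarantee.

W.h.p. the sample has $O(\varepsilon^{-2}k^4\ell)=O(\varepsilon^{-4}k^7\log n)$ pairs. All candidates of a trial use the same features. Each trial therefore needs features only at the endpoints of these pairs and at its own $O(s+T)$ sample vertices. Over all trials this takes $O(\varepsilon^{-6}k^9\log^2n)$ queries. Constructing and comparing the candidates takes time $\mathcal T\cdot\mathrm{polylog}\,n$.

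It remains to account for the size estimates and the sampling. In case (a), classify all vertices with $O(kn\log n)$ queries. All sizes are then known exactly. The sets $P_j$, $K_j$ and $U$ are explicit lists, and $Q$ is described by $O(kn)$ such lists, so we can sample from them directly.

In case (b), use (S2) and rejection sampling. The following operations are needed:

- The estimates $p_j$ and $\kappa_j$ need $O(n^2\gamma^{-2}\log n)$ random vertices.
- We sample from $P_j$, $K_j$ and $U$ only when the set has $\Omega(\gamma)$ elements. W.h.p. each draw takes $O(n\gamma^{-1}\log n)$ attempts, and there are $\mathrm{poly}(k/\varepsilon,\log n)$ draws.
- To sample $Q$, select each pair of $V$ with probability $p$ and keep those in $Q$. W.h.p. this examines $O(pn^2+\log n)$ pairs.

Each vertex examined costs $O(k\log n)$. Since $n/\sqrt\Lambda=O(n^2/\Lambda)$, the total is $(n^2/\Lambda)\cdot\mathrm{poly}(k/\varepsilon,\log n)$. ∎

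## 6 The PTAS

We need a reference clustering with $\Lambda=O(\mathrm{OPT})$, although $\mathrm{OPT}$ is unknown.

Given $\lambda>0$, run Lemma 2 independently $O(\log n)$ times. Estimate the costs of the results by (S1) with $\nu=\lambda$, using one common sample of $O(n^2\lambda^{-1}\log n)$ pairs. Let $P$ be the result with the smallest estimate, and let $\Lambda$ be that estimate. For an absolute constant $c_0\ge1$, w.h.p.,
$$\mathrm{cost}(P)\le\Lambda\le c_0(\mathrm{OPT}+\lambda).$$
Call $\lambda$ *conclusive* if $\Lambda\ge2c_0\lambda$. In that case $\mathrm{OPT}\le\Lambda\le2c_0\mathrm{OPT}$. Otherwise $\mathrm{OPT}\le\mathrm{cost}(P)<2c_0\lambda$.

*Proof of Theorem 1.* Take $\lambda=(n\log n)/k$ and use Lemma 2(a). This costs $O(kn\log n)$ queries. If $\lambda$ is conclusive, apply Proposition 1(a), with $\varepsilon$ divided by a suitable constant, and evaluate all $n$ labels.

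Otherwise apply Section 4.2 with $\Lambda=2c_0\lambda$, and query all of $Q$. By (2), this costs $O(kn\log n)$ queries. Let $G'$ be the graph that agrees with $G$ on $Q$ and with $P$ elsewhere. Outside $Q$, the clustering $C^*$ agrees with $G'$. Comparing pair by pair, every clustering $x$ satisfies
$$\mathrm{cost}_G(x)-\mathrm{cost}_G(C^*)\le\mathrm{cost}_{G'}(x)-\mathrm{cost}_{G'}(C^*),\qquad\mathrm{cost}_{G'}(C^*)\le\mathrm{OPT}.$$
So $C^*$ is optimal for $G'$, and every $(1+\varepsilon)$-approximation for $G'$ is one for $G$.

We store $G'$ as $P$ together with a list of at most $\Lambda$ exceptional pairs. The exact cost in $G'$ of any written clustering can then be computed in time $\tilde O(n)$. Run Lemma 2(a) on $G'$ independently $O(\log n)$ times and keep the best result. W.h.p. its cost $\Lambda'$ is within a constant factor of the optimum of $G'$. If $\Lambda'=0$, return it. Otherwise apply Proposition 1(a) to $G'$ with $\Lambda'$, and evaluate all labels. No further queries to $G$ are needed. ∎

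*Proof of Theorem 2.* Try $\lambda=n^2,n^2/2,n^2/4,\dots$ as long as $\lambda\ge n$, using Lemma 2(b). Stop at the first conclusive value.

Suppose there is one. Either it is $n^2$ or its predecessor was inconclusive, so $\lambda=\Omega(\mathrm{OPT})$. The search has therefore cost $(n^2/\mathrm{OPT})\,\mathrm{poly}(k,\log n)$ queries. Moreover, $\Lambda=\Theta(\mathrm{OPT})$ and $\mathrm{OPT}\ge\lambda\ge n$. Apply Proposition 1(b), with $\varepsilon$ divided by a suitable constant.

If no value is conclusive, then $\mathrm{OPT}=O(n)$, and the search has cost $n\cdot\mathrm{poly}(k,\log n)$ queries. Apply Theorem 1 and store its output. ∎

*Proof of Corollary 1.* Construct a local clustering $x$ with accuracy $\varepsilon/3$. Sample pairs until $\Theta(\varepsilon^{-2}\log n)$ disagreements of $x$ have appeared. If this has not happened after $n^2$ samples, count the disagreements exactly. By the Chernoff bound, w.h.p. we estimate $\mathrm{cost}(x)$ within a factor $1\pm\varepsilon/3$ after examining $O(\varepsilon^{-2}(n^2/\mathrm{OPT})\log n)$ pairs. Each pair needs two labels and one further query. ∎

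## 7 Discussion and Future Work

Our lower bounds determine the dependence on $n$ and $\mathrm{OPT}$ up to logarithmic factors. They do not determine the powers of $k$ and $1/\varepsilon$, which we have not tried to minimize in the preprocessing bound.

The other main result of [1] concerns feedback arc sets in tournaments, and we have not improved it here. It would be interesting to know whether that problem has a local PTAS with $\tilde O(\min\{n,n^2/\mathrm{OPT}\})$ preprocessing.

## A Proof of Lemma 1

Independently give each part the $C^*$-label of one of its members, chosen uniformly. Two parts receive the same label with probability equal to the fraction of pairs between them that $C^*$ joins. The expected number of newly joined pairs is therefore at most $d$. This proves the first claim.

Fix a merging that joins at most $d$ new pairs. In group $j$, call a largest part the *leader*. Let $y_j$ be the total size of the other parts, and let $d_j$ be the number of new pairs in the group.

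A non-leader of size $r_a$ forms at least $r_a^2$ new pairs with the leader. So the squared sizes of all non-leaders sum to at most $d$. Each vertex in a non-leader belongs to at least $y_j$ new pairs, because the leader is at least as large as its own part. Hence $y_j^2\le2d_j$, and Cauchy–Schwarz gives $\sum_jy_j\le\sqrt{2kd}$. Removing the $k$ largest parts in place of the leaders can only decrease both sums. ∎

## B Proof of Lemma 3

Let $d=d(P,C^*)\le2\Lambda$. Call a cell $Z=P_i\cap C^*_j$ *principal* if it contains more than half of $P_i$ and more than half of $C^*_j$. A cell that is not principal contains at most
$$\tfrac12|Z|\big(|P_i\setminus Z|+|C^*_j\setminus Z|\big)$$
pairs. The sum of this expression over all cells is exactly $d$.

The principal cells define a partial matching between the two families of clusters. Number the clusters of $C^*$ so that all principal cells have $i=j$. Let $Z_j=P_j\cap C^*_j$ if this cell is principal, and $Z_j=\emptyset$ otherwise.

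A pair inside $P_j\setminus Z_j$ is either separated by $C^*$ or contained in a cell that is not principal. Hence
$$\binom{|P_j\setminus Z_j|}{2}\le2d\le4\Lambda,\qquad\text{so}\qquad|P_j\setminus Z_j|\le\sqrt{8\Lambda}+1\le4\sqrt\Lambda.$$
The same bound holds for $C^*_j\setminus Z_j$. Adding the two bounds proves the lemma. ∎

## C Proof of Theorem 3

Decompose the edges of $K_n$ into matchings of size $\lfloor n/2\rfloor$, and list the edges one matching after another. Cut the list into $g=\lfloor\binom n2/t\rfloor$ disjoint blocks of $t$ consecutive edges. Let $G_i$ be $K_n$ with block $i$ deleted. For large $n$, each block has maximum degree at most $n/10$.

A clustering with $y$ vertices outside its largest cluster separates at least $yn/2$ pairs. At most $yn/10$ of these are missing from $G_i$. So a single cluster is optimal, and $\mathrm{OPT}(G_i)=t$.

Let $q\le g/10$. For any fixed coins, the first $q$ queries of a run on $K_n$ avoid a uniformly random block with probability at least $9/10$. Suppose a procedure makes more than $q$ queries on $K_n$ with probability at least $1/3$. Then it does so on some $G_i$ with probability at least $3/10$, and its expected number of queries there is $\Omega(q)$. In both parts it therefore suffices to rule out that the procedure halts on $K_n$ within $q$ queries with probability greater than $2/3$.

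*Part 1.* Take $q=g/10$. Such a procedure would halt on $K_n$ within $q$ queries and answer "zero" with probability at least $2/3-1/4$. It would give the same answer on some $G_i$ with probability at least $\frac9{10}\cdot\frac5{12}>\frac14$. This contradicts its correctness.

*Part 2.* Take $q=\min\{g/10,\,n/1000\}$, and fix coins for which the preprocessing halts on $K_n$ within $q$ queries. Using the resulting stored data, let $f(v)$ be the label returned for $v$ when a queried pair is declared an edge exactly if it avoids $v$. Truncate this run after $n/1000$ queries, with an arbitrary label if necessary.

Choose distinct vertices $a,b,c,d$ uniformly. Let the input consist of the two edges $ab$ and $cd$ and a clique on the other vertices. Since $k\ge3$, its optimum is zero. A successful output must therefore join $a$ with $b$ and separate them from $c$.

The preprocessing touches one of the four vertices with probability at most $0.008$. Each of the runs defining $f(a)$, $f(b)$ and $f(c)$ touches another of the four with probability at most $0.007$. Outside these events, the labels returned for $a,b,c$ are $f(a),f(b),f(c)$.

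The event $f(a)=f(b)\ne f(c)$ has probability at most $1/3$, because its three symmetric versions are disjoint and equally likely. Averaging over the coins, the algorithm fails with probability at least $\frac23\big(\frac23-0.03\big)>\frac14$. This is a contradiction. ∎
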